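# Sample Complexity of Single-Kernel Convolutional Sparse Learning with Random Supports and Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional sparsity was proposed as a middle ground between standard and dictionary sparsity. We show that it has a provable statistical advantage over the dictionary model. The setting is one invertible kernel on a finite abelian group of order $N$, Gaussian measurements, and a filter response with $s$ random locations and random signs. Plain $\ell_1$ minimization then recovers the signal stably, with any fixed probability below one and for large $N$, from
$$O\big(s\cdot\min\{\kappa\log N,\ sN^{o(1)}\}\big)$$
measurements. Here $\kappa$ is the root-mean-square condition number of the kernel. The standard bound is $O(\kappa^2s\log N)$, and some dictionaries do require order $\kappa^2s$. Some kernels require order $s\min\{\kappa,s\}$, so our bound is optimal up to $N^{o(1)}$ in the worst case over kernels. After a vanishing expected fraction of the locations is deleted from the support, $sN^{o(1)}$ measurements suffice for every invertible kernel. No coherence, separation or smoothness assumption is used.

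## Introduction

We study the recovery of a signal $\beta\in\mathbb R^N$ from $m$ measurements $y$ with $\|y-X\beta\|_2\le\eta$, when the filter response $k\star\beta$ is sparse. The estimator is
$$\hat\beta\in\arg\min_b\ \|k\star b\|_1\quad\text{subject to}\quad\|Xb-y\|_2\le\eta. \tag{1}$$
This is the constrained single-kernel case of the framework of (Xu and Huang 2017). That paper argues that convolutional models combine efficient computation with a small number of measurements. Its theorems concern only the computation. It leaves open whether replacing a general dictionary by a convolution saves any measurements.

General guarantees make no use of the convolution structure. They require order $\kappa^2s\log N$ Gaussian measurements, where $\kappa$ is a condition number of the analysis operator (Raskutti, Wainwright, and Yu 2010; Kabanava and Rauhut 2015). For common filters $\kappa$ grows polynomially with $N$. Some loss is unavoidable for worst-case signals: one-dimensional total variation needs order $\sqrt{sN}$ measurements (Cai and Xu 2015).

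Better bounds are known under additional structure. The closest result is (Genzel, März, and Seidel 2020), which obtains $O(s\log^2N)$ for the kernel $[1,-1]$ and well-separated jumps. The bounds of (Genzel, Kutyniok, and März 2021) depend on the coherence structure of the operator. Random supports and signs are treated in (Tropp 2008; Candès and Plan 2009) for incoherent designs. Separated spikes are treated in (Candès and Fernandez-Granda 2014) for the ideal low-pass filter. A different approach modifies the estimator when the design has few outlying eigenvalues (Kelner et al. 2023).

We keep the estimator (1) and show that translation invariance alone suffices for typical signals. For one kernel, Gaussian measurements, and random supports and signs, our contributions are:

1. We reduce the dependence on the condition number from $\kappa^2$ to $\kappa$.
2. We remove the condition number entirely at the price of $s^2N^{o(1)}$ measurements, plus a multiple of the nullity of the kernel. This becomes $sN^{o(1)}$ once a vanishing expected fraction of the support is deleted.
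3. We show that $s\min\{\kappa,s\}$ measurements can be necessary, and that the conclusions fail for general dictionaries and for two kernels.

## Convolutional Sparse Models

Three examples illustrate the scope of the results. The success probability is fixed in each.

**Higher-Order Total Variation** Let $k$ be the $r$-fold convolution of $[1,-1]$ on $\mathbb Z_N$. The signals are periodic discrete splines. With $s$ random signed knots, $s^2N^{o(1)}$ measurements suffice, uniformly in $r$. For fixed $r$ and large $s\le\sqrt N/10$, order $s^{2-1/r}$ is necessary.

**Point Sources** Let $k$ be the discrete Laplacian on $\mathbb Z_n^2$, with $N=n^2$. The signals are potentials of $s$ point charges. The quantity $\kappa_j$ defined below is $O(\sqrt{N/j})$. For random charges we therefore need at most order $\min\{(Ns^2\log^2N)^{1/3},\ s^2N^{o(1)}\}$ measurements.

**Stationary Regression** For invertible $k$, the substitution $\theta=k\star\beta$ turns (1) into basis pursuit with a correlated Gaussian design. Every positive definite circulant covariance $\Sigma$ arises in this way. For random supports and signs, order $\sqrt{\operatorname{cond}\Sigma}\,s\log N$ samples suffice, and so do $s^2N^{o(1)}$.

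## Recovery Framework for Convolutional Sparse Models

We first fix the model, then describe the two certificate constructions, and then state the theorems.

### Preliminary

**Convolution** Let $G$ be an abelian group of order $N\ge3$, and let $\mathcal C\beta=k\star\beta$ for a real kernel $k$ on $G$. Write $\sigma_1\le\dots\le\sigma_N$ for the singular values of $\mathcal C$, and $n_0$ for its nullity. For $n_0\le j\le N/2$, put
$$\kappa_j=\sigma_N\Big(\frac1N\sum_{i>j}\sigma_i^{-2}\Big)^{1/2}.$$
For invertible $k$, the **root-mean-square condition number** is $\kappa_0\le\sigma_N/\sigma_1$. The letters $c,C$ denote positive absolute constants.

**Random Patterns** Let $1\le s\le N/2$. A **pattern** consists of positions $x_1,\dots,x_s$, drawn uniformly from $G$ without replacement, and independent uniform signs $\epsilon_1,\dots,\epsilon_s$. The matrix $X\in\mathbb R^{m\times N}$ has independent standard Gaussian entries and is independent of the pattern.

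For $I\subseteq[s]$, we say that $X$ **recovers** $I$ if the following holds. Whenever
$$k\star\beta=\sum_{i\in I}a_i\epsilon_i\delta_{x_i}\ \text{ with all }a_i\ge0,\qquad\|y-X\beta\|_2\le\eta, \tag{2}$$
every solution of (1) satisfies $\|\hat\beta-\beta\|_2\le4\eta/\sqrt m$. The amplitudes are arbitrary, apart from the linear constraints imposed by a singular kernel. For $\eta=0$, recovery is exact.

**Dual Cone** Define
$$\mathcal N_I=\{\psi\in\mathbb R^G:\ \epsilon_i\psi(x_i)=\|\psi\|_\infty\text{ for all }i\in I\},\qquad d_I=\mathbb E_g\operatorname{dist}^2(g,\mathcal C^*\mathcal N_I),$$
where $g$ is standard Gaussian in $\mathbb R^G$. The set $\mathcal N_I$ is a convex cone. As in (Chandrasekaran et al. 2012), $O(d_I)$ measurements suffice. The task is therefore to modify a stationary Gaussian process, at low cost, so that it peaks at the prescribed positions.

### Dual Certificates for Convolutional Sparsity

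**Averaging** The first construction conditions the process to stay below a ceiling. Log-concavity and translation invariance force it to approach the ceiling on every fixed dense set. We use this to raise the process at one random position after another, and then correct the remaining deficits pointwise.

**Splitting** The second construction splits the spectrum into $N^{o(1)}$ pieces. Each piece comes from a function that maximizes an $\ell_p$ norm at fixed energy. We interpolate with translates of this function. The role played by derivative constraints in (Candès and Fernandez-Granda 2014) is taken by a subspace obtained from the Euler–Lagrange equation, as in a Lyapunov–Schmidt reduction.

**Merging** A spectrum can have order $N$ different scales. We show that all but $N^{o(1)}$ of them are absorbed by certificates built at larger scales. The argument merges subgroups by a rule modeled on the Dilworth truncation of a rank function.

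### Recovery Analysis and Complexity Bounds

The first theorem takes the square root of the usual conditioning factor.

**Theorem 1** (Linear Dependence on Conditioning)**.** *Let $n_0\le j\le N/2$ and $0<\rho<1$. If*
$$m\ge C\rho^{-1}\,(j+\kappa_j\,s\log N),$$
*then $X$ recovers $[s]$ with probability at least $1-\rho$.*

The second theorem places no condition on the nonzero singular values.

**Theorem 2** (Condition-Free Recovery)**.** *Let $N$ exceed an absolute constant, and put $L=\exp(C\sqrt{\log N}\log\log N)$. Suppose that $50n_0+Ls\le m\le N$. There is a random set $I\subseteq[s]$, independent of the signs and of $X$, such that*
$$\mathbb P(i\notin I)\le Ls/m\quad\text{for every }i,$$
*and $X$ recovers $I$ with probability at least $1-e^{-\sqrt{\log N}}$. In particular, $X$ recovers $[s]$ with probability at least $1-Ls^2/m-e^{-\sqrt{\log N}}$.*

For the lower bounds, say that recovery **fails** if, with probability at least $0.9$, no signal having exactly the given support and signs is a minimizer for its own noiseless data.

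**Theorem 3** (Lower Bounds)**.** *Let $s$ exceed an absolute constant and let $\kappa\ge1$.*

*(a) There is an integer $J\asymp s\min\{\kappa,s\}$ with the following property. For every $N=qJ$ with integer $q\ge2$, some invertible kernel on $\mathbb Z_N$ has $\kappa_0\le2\kappa$, and recovery fails for $m\le cs\min\{\kappa,s\}$.*

*(b) For the $r$-th difference kernel on $\mathbb Z_N$ and $s_0(r)\le s\le\sqrt N/10$, recovery fails for $m\le c_rs^{2-1/r}$.*

*(c) For even $N$, some diagonal dictionary has condition number $\kappa$, and recovery with it in place of $\mathcal C$ fails for $m\le c\min\{\kappa^2s,N\}$.*

*(d) For the two-kernel penalty $\|\nabla b\|_1+\|\nabla^2b\|_1$ on $\mathbb Z_N$, recovery fails for $m\le c\sqrt N$, for any jump pattern in which some jump is at distance at least three from all others.*

Complete proofs are given in the supplementary material below.

## Discussion

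Theorems 1, 2 and 3(a) determine the worst case over kernels up to $N^{o(1)}$. They do not determine the optimal number of measurements for each kernel. For first differences with well-separated jumps, the specialized bound of (Genzel, März, and Seidel 2020) is stronger.

Theorem 2 is asymptotic, and its constants are too large for practical sizes. We do not prove that $L$ can be replaced by a power of $\log N$. Theorem 1 does not have this limitation.

## Conclusion

For a single kernel and random supports and signs, convolution reduces the number of Gaussian measurements needed by $\ell_1$ minimization. Up to $N^{o(1)}$, the worst case over invertible kernels is $s\min\{\kappa,s\}$, whereas a dictionary can require $\min\{\kappa^2s,N\}$. Any excess over $sN^{o(1)}$ is caused by a vanishing fraction of the support.

## References

Cai, J.-F., and Xu, W. 2015. Guarantees of total variation minimization for signal recovery. *Information and Inference* 4(4).

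Candès, E. J., and Fernandez-Granda, C. 2014. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* 67(6).

Candès, E. J., and Plan, Y. 2009. Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.* 37(5A).

Chandrasekaran, V.; Recht, B.; Parrilo, P. A.; and Willsky, A. S. 2012. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12(6).

Davidson, K. R., and Szarek, S. J. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1.

Genzel, M.; Kutyniok, G.; and März, M. 2021. $\ell^1$-analysis minimization and generalized (co-)sparsity: When does recovery succeed? *Appl. Comput. Harmon. Anal.* 52.

Genzel, M.; März, M.; and Seidel, R. 2020. Compressed sensing with 1D total variation: Breaking sample complexity barriers via non-uniform recovery. arXiv:2001.09952.

Gordon, Y. 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*.

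Kabanava, M., and Rauhut, H. 2015. Analysis $\ell_1$-recovery with frames and Gaussian measurements. *Acta Appl. Math.* 140.

Kelner, J. A.; Koehler, F.; Meka, R.; and Rohatgi, D. 2023. Feature adaptation for sparse linear regression. arXiv:2305.16892.

Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22(4).

Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Raskutti, G.; Wainwright, M. J.; and Yu, B. 2010. Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11.

Talagrand, M. 1996. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6(3).

Tropp, J. A. 2008. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.* 25(1).

Tropp, J. A. 2015. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8(1–2).

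Xu, Z., and Huang, J. 2017. A general efficient hyperparameter-free algorithm for convolutional sparse learning. In *AAAI*.

## Supplementary Material

### Tools and Notation

We use the following published facts.

- **(F1)** Gaussian measures are log-concave (Prékopa 1973).
- **(F2)** For a standard Gaussian vector $g$ and a closed set $E$, we have $\mathbb E\operatorname{dist}^2(g,E)\le2\log(1/\mathbb P(g\in E))$ (Talagrand 1996).
- **(F3)** For a set $\mathcal U$ of unit vectors, $\inf_{\mathcal U}\|Xu\|_2\ge\sqrt{m-1}-\mathbb E\sup_{\mathcal U}\langle g,u\rangle-t$ with probability at least $1-e^{-t^2/2}$ (Gordon 1988).
- **(F4)** For independent $d\times d$ matrices $0\preceq Y_j\preceq R\,\mathrm{Id}$, we have $\mathbb E\|\sum Y_j\|\le2\|\sum\mathbb EY_j\|+R\log d$ (Tropp 2015, Theorem 5.1.1).
- **(F5)** In a Hilbert space, $\mathbb P(\|\sum\epsilon_ia_i\|>t)\le2\exp(-t^2/(2\sum\|a_i\|^2))$ (Pinelis 1994).
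- **(F6)** For $n\ge m$, the least singular value of an $m\times n$ standard Gaussian matrix is at least $\sqrt n-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek 2001).

**Signs** Put $\tilde G=G\times\mathbb Z_2$ and $\omega=(0,1)$. Extend every function on $G$ by $\psi(x,b)=(-1)^b\psi(x)$. Sums and $\ell_p$ norms of functions are still taken over $G$. Define $z_i\in\tilde G$ by $\psi(z_i)=\epsilon_i\psi(x_i)$. Then $\psi\in\mathcal N_I$ exactly when each $z_i$, $i\in I$, maximizes $\psi$ on $\tilde G$.

**Spectra** A *spectrum* is a function $w\ge0$ on the characters of $G$ with $w(\bar\xi)=w(\xi)$. Put $|w|=\sum_\xi w(\xi)$. Let $\mathcal H_w$ be the Hilbert space of real functions $h=\sum_{w(\xi)>0}h_\xi\xi$ with $\|h\|_w^2=\sum|h_\xi|^2/w(\xi)$. Translations are isometries of $\mathcal H_w$, point evaluations have norm $\sqrt{|w|}$, and $\|h\|_2^2\le N\|w\|_\infty\|h\|_w^2$.

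Let $\phi_w$ be the standard Gaussian vector of $\mathcal H_w$. Its covariance is $\sum_\xi w(\xi)\xi(x-x')$, so adding independent processes adds their spectra. For $w'\le w$ we have $\mathbb E\|\phi_{w'}\|_w^2=\sum_{w(\xi)>0} w'(\xi)/w(\xi)$.

Suppose that $w=1/(N|\hat k|^2)$ on a conjugation-invariant set of characters where $\hat k\ne0$, and $w=0$ elsewhere. Then $\|\mathcal C^*h\|_2=\|h\|_w$ on $\mathcal H_w$. Thus $\mathcal C^*\phi_w$ has the law of the projection of $g$ onto those frequencies.

**Lemma 1.** *For a fixed pattern and $I$, if $m\ge\max\{6,25d_I\}$, then $X$ recovers $I$ with probability at least $1-e^{-m/50}$.*

*Proof.* Under (2), every $\psi\in\mathcal N_I$ satisfies
$$\langle\mathcal C^*\psi,\hat\beta-\beta\rangle\le\|\psi\|_\infty(\|\mathcal C\hat\beta\|_1-\|\mathcal C\beta\|_1)\le0.$$
So the error lies in the polar cone of $\mathcal C^*\mathcal N_I$. Unit vectors $u$ in that cone satisfy $\langle g,u\rangle\le\operatorname{dist}(g,\mathcal C^*\mathcal N_I)$. By (F3) with $t=\sqrt m/5$, they all satisfy $\|Xu\|_2\ge\sqrt m/2$. Finally, $\|X(\hat\beta-\beta)\|_2\le2\eta$. ∎

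### Proof of Theorem 1

Discard the $j$ frequencies with smallest $|\hat k|$, and one more if needed to preserve conjugation invariance. Put $w=1/(N|\hat k|^2)$ on the others, so that $\sigma_N^2|w|\le\kappa_j^2$. Let $\gamma$ be the law of $\phi_w$.

**Step 1: the process approaches its ceiling on every dense set.** For an arbitrary function $h:\tilde G\to\mathbb R$, put $F(h)=\log\gamma\{\psi:\psi\le h\text{ on }\tilde G\}$. By (F1), $F$ is concave. It is also invariant under translations of $\tilde G$. Averaging over translations gives
$$F(h)\le f(\bar h),$$
where $\bar h$ is the mean of $h$ and $f(\lambda)=F(\lambda\mathbf 1)$.

Put $\lambda_0=\sqrt{2|w|\log4N}$. A union bound gives $f(\lambda_0)\ge-\log2$. Put $M=4\kappa_js\log4N$, which is at least $2$ because $\kappa_j^2\ge1/2$. Choose $\lambda\in(0,\lambda_0)$ with $f(\lambda)=-M$. Concavity gives $f(\lambda-u)\le-M-uM/(2\lambda_0)$ for $u\ge0$.

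Let $E_0=\{\|\psi\|_\infty\le\lambda\}$ and $\mu=\gamma(\cdot\mid E_0)$. For a set $B\subseteq\tilde G$ of density $b$, take $h=\lambda-t\mathbf 1_B$ to obtain
$$\mu\{\psi\le\lambda-t\text{ on }B\}\le\exp\big(-tbM/(2\lambda_0)\big). \tag{3}$$

**Step 2: raising the positions in turn.** Suppose that $E_{i-1}$ depends only on $z_1,\dots,z_{i-1}$ and that $\mu(E_{i-1})\ge(4N)^{1-i}$. For $z\in\tilde G$, let $t_i(z)$ be the least $t\ge0$ such that
$$\mu\big(\psi(z)\ge\lambda-t\mid E_{i-1}\big)\ge1/(4N).$$
Then $t_i(z)\le2\lambda_0$. Set $E_i=E_{i-1}\cap\{\psi(z_i)\ge\lambda-t_i(z_i)\}$, so that $\mu(E_i)\ge(4N)^{-i}$.

Fix $t>0$ and let $B=\{z:t_i(z)>t\}$. By a union bound over $B$, the event in (3) has conditional probability at least $1/2$ given $E_{i-1}$. Its $\mu$-probability is therefore at least $(4N)^{-s}$, and (3) yields
$$b\le\frac{2\lambda_0s\log4N}{tM}.$$
Given the past, $z_i$ is uniform on at least half of $\tilde G$. Hence
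$$\mathbb E\,t_i(z_i)^2\le\int_0^{2\lambda_0}2t\,\frac{4\lambda_0s\log4N}{tM}\,dt=\frac{16\lambda_0^2s\log4N}{M}. \tag{4}$$

**Step 3: correction.** For $\psi\in E_s$, reset each value $\psi(x_i)$ to $\epsilon_i\lambda$. The result lies in $\mathcal N_{[s]}$, and $\mathcal C^*\psi$ moves by at most $\sigma_N(\sum_it_i(z_i)^2)^{1/2}$. By (F2), the mean squared distance in $\mathcal H_w$ from $\phi_w$ to $E_s$ is at most $2(M+s\log4N)$. Including the discarded frequencies and using (4), we obtain
$$\mathbb E\,d_{[s]}\le3\Big(j+1+2M+2s\log4N+\frac{32\kappa_j^2s^2\log^24N}{M}\Big)\le C(j+\kappa_js\log N).$$
Markov's inequality and Lemma 1 finish the proof. ∎

### Proof of Theorem 2

Put $\ell=\log N$, let $p$ be the least even integer with $p\ge64\sqrt\ell$, and set
$$A=N^{2/p}\le e^{\sqrt\ell/32},\qquad\Lambda=\ell^p,\qquad D=\lfloor m/\Lambda^3\rfloor.$$
We prove the theorem with $L=\Lambda^{14}$, so $D\ge\Lambda^8s$. The quantities $A$, $16^p$, $e^{O(\sqrt\ell)}$ and $\ell^{O(1)}$ are all $\Lambda^{o(1)}$. Every asymptotic estimate below is uniform in $G,k,s,m$.

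Until the last paragraph of the proof, the positions are **independent** and uniform. For a given $I$, write $S=\{z_i:i\in I\}$ and define the cost
$$c_w(\psi)=\inf\{\|h\|_w:\ h\in\mathcal H_w,\ \psi+h\in\mathcal N_I\}.$$
It is subadditive and positively homogeneous, and it vanishes on $\mathcal N_I$. Also $c_w(\psi)\le\|\psi\|_w$ on $\mathcal H_w$, and $c_w\le c_{w'}$ when $w'\le w$.

For a subgroup $H\le\tilde G$, let $H^\perp$ be the set of characters of $G$ whose signed extensions are $H$-invariant. Then $|H^\perp|\le[\tilde G:H]$. Call $H$ **$\alpha$-absorbing** if two conditions hold:

- the $2|I|$ cosets $z_i+H$ and $z_i+\omega+H$, $i\in I$, are distinct;
- $c_w(\psi)\le\alpha\|\psi\|_\infty$ for every $\psi\in\mathbb R^G$ whose signed extension is $H$-invariant.

The case $I=\emptyset$ is trivial throughout.

**Proposition 1** (One Piece)**.** *Let $w\ne0$ be any spectrum with $\|w\|_\infty\le|w|/D$. There are a deterministic spectrum $w'\le w$, a deterministic subgroup $H$, and a set $I_w\subseteq[s]$ determined by the positions, such that*
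$$|w'|\ge|w|/A,\qquad|H^\perp\cap\operatorname{supp}w|\ge D/(2A),\qquad\mathbb P(i\notin I_w)\le\Lambda^8s/D.$$
*For any $I\subseteq I_w$ determined by the positions, the following hold with probability at least $1-\Lambda^{-3}$ over the pattern:*

*(a) $\mathbb E_\phi\,c_w(\phi_{w'})^2\le\Lambda s$;*

*(b) $H$ is $e^{11\ell^2}|w|^{-1/2}$-absorbing.*

#### The Extremal Function

The proposition is invariant under scaling of $w$. Scale so that $\max_{u\ne0}\|u\|_p/\|u\|_w=1$. Point evaluations then have norm at most one, so $|w|\le1$ and $\|w\|_\infty\le1/D$. Until the proposition is proved, unmarked norms and inner products of functions are those of $\mathcal H_w$.

Choose $v$ with $\|v\|_p=\|v\|=1$. Each translate $v_z=v(\cdot-z)$, $z\in\tilde G$, is also a maximizer. Thus for all $u\in\mathcal H_w$,
$$\|u\|_p\le\|u\|,\qquad\langle u,v_z\rangle=\sum v_z^{p-1}u. \tag{5}$$
Hölder's inequality gives $\sum|v|^{p-1}\le\sqrt A$ and $\sum v^{p-2}\le A$. Testing (5) on characters shows that the Fourier coefficients of $v$ satisfy $|v_\xi|\le\sqrt A\,w(\xi)$. Define
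$$w'(\xi)=\frac{|v_\xi|^2}{A\,w(\xi)}\ \text{ on }\operatorname{supp}w,\qquad(Tu)(z)=\langle u,v_z\rangle.$$
Then $w'\le w$ and $|w'|=1/A\ge|w|/A$. The map $T$ is the Fourier multiplier $\bar v_\xi/w(\xi)$. Hence $\|Tu\|\le\sqrt A\|u\|$, and $A^{-1/2}T\phi_w$ has the law of $\phi_{w'}$.

Let $Q_z$ denote both the quadratic form $Q_z(u)=\sum v_z^{p-2}u^2$ and its operator on $\mathcal H_w$. By Hölder's inequality, (5), and the listed properties of $\mathcal H_w$,
$$0\preceq Q_z\preceq\mathrm{Id},\quad Q_zv_z=v_z,\quad\operatorname{tr}Q_z\le A,\quad\mathbb E_zQ_z\preceq(A/D)\,\mathrm{Id}. \tag{6}$$
Let $W_z$ be the span of the eigenvectors of $Q_z$ with eigenvalue at least $1/(2p)$, and let $P_z$ be its orthogonal projection. Then $v_z\in W_z$, $P_z\preceq2pQ_z$, and $\dim W_z\le2pA$. The objects $Q_z,W_z,P_z$ do not depend on the sign of $z$.

**Lemma 2.** *Let $z,z'\in\tilde G$ and $r=\langle v_z,v_{z'}\rangle$.*

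*(i) If $u\perp W_z$, then*
$$|\langle u,v_{z'}\rangle|\le2p^3(1-r)\big(Q_z(u)^{1/2}+Q_{z'}(u)^{1/2}\big).$$
*In particular, $\|(\mathrm{Id}-P_z)v_{z'}\|\le4p^3(1-r)$.*

*(ii) If $r\ge1/8$, then $Q_{z'}(u)\le16^pQ_z(u)+2e^{-p/512}\|u\|_p^2$ for all $u$.*

*(iii) Let $v_1,\dots,v_n$ be translates of $v$, with $n\le2\ell^3$. Suppose that $|\langle v_i,v_z\rangle|\le1/8$ for all $i$, and $\sum v_i^{p-2}v_j^2\le\Lambda^{-7}$ for $i\ne j$. Then $\sum_i|\langle v_i,v_z\rangle|\le3/16+o(1)$.*

*Proof.* In (i) and (ii), write $v,v',Q,Q'$ for the objects at $z,z'$.

(i) Put $h=v'-v$, so $\|h\|_p^2\le2(1-r)$. By (5) and Taylor's theorem, every $\tilde u$ satisfies
$$|\langle(\mathrm{Id}-(p-1)Q)\tilde u,h\rangle|\le\frac{p^2}2\sum(|v|^{p-3}+|v'|^{p-3})h^2|\tilde u|\le p^2(1-r)\big(Q(\tilde u)^{1/2}+Q'(\tilde u)^{1/2}\big).$$
The last step uses Cauchy–Schwarz and $\sum v^{p-4}h^4\le\|h\|_p^4$, and the same for $v'$.

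On $W_z^\perp$ we have $(p-1)Q\preceq\frac12\mathrm{Id}$, so we can solve $(\mathrm{Id}-(p-1)Q)\tilde u=u$ there. The solution satisfies $Q(\tilde u)^{1/2}\le2Q(u)^{1/2}$ and
$$Q'(\tilde u)^{1/2}\le Q'(u)^{1/2}+(p-1)\|Q\tilde u\|\le Q'(u)^{1/2}+2(p-1)Q(u)^{1/2}.$$
Substitution proves (i).

(ii) Let $E=\{x:|v(x)|<|v'(x)|/16\}$. On $E$ we have $|v'-v/16|\ge(1-\frac1{256})|v'|$. Also
$$\|v'-v/16\|^2\le1-\tfrac3{256}\le(1-\tfrac1{256})^3.$$
By (5), $\sum_E(v')^p\le e^{-p/512}$. Apply Hölder's inequality on $E$, and use $|v'|\le16|v|$ off $E$.

(iii) For $i\ne j$, we have $\|\min(|v_i|,|v_j|)\|_p\le\Lambda^{-7/p}=\ell^{-7}$. A sum of nonnegative numbers is at most their maximum plus the sum of their pairwise minima. So (5) and Hölder's inequality give
$$\sum_i|\langle v_i,v_z\rangle|\le Y+n^2\ell^{-7},\qquad Y=\sum|v_z|^{p-1}\max_i|v_i|.$$
Moreover,
$$1+Y/8=\sum|v_z|^{p-1}\max_{i,\pm}|v_z\pm v_i/8|\le(2n)^{1/p}\max_{i,\pm}\|v_z\pm v_i/8\|\le(1+o(1))(1+\tfrac3{128}).$$
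Thus $Y\le3/16+o(1)$. ∎

#### Proof of Proposition 1

Write $v_i,Q_i,W_i,P_i$ for the objects at $z_i$.

**Step 1: positions.** Define
$$I_w=\Big\{i:\ \sum_{j\ne i}\operatorname{tr}(Q_iQ_j)\le\Lambda^{-7}\Big\}.$$
By (6) and Markov's inequality, $\mathbb P(i\notin I_w)\le\Lambda^7A^2s/D\le\Lambda^8s/D$. For $i\in I_w$,
$$\sum_{j\ne i}\operatorname{tr}(Q_iP_j)\le2p\Lambda^{-7},\qquad\sum_{j\ne i}\operatorname{tr}(P_iP_j)\le\nu:=4p^2\Lambda^{-7},\qquad Q_i(v_j)\le\Lambda^{-7}\ \ (j\ne i). \tag{7}$$

For $J\subseteq[s]$, let $U_J:\bigoplus_{i\in J}W_i\to\mathcal H_w$ be the summation map. Write $U_J^*U_J=\mathrm{Id}+\Delta_J$. We bound $\Delta_{I_w}$ by decoupling, as in (Tropp 2008).

If $J$ is a uniformly random subset of $[s]$, then $\Delta_{I_w}$ is four times the expectation of its submatrix with rows in $J$ and columns outside $J$, padded with zeros. By (7), the squared norm of this submatrix is at most
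$$\Big\|\sum_{j\notin J}U_J^*P_jU_J\,\mathbf 1\{\operatorname{tr}(U_J^*P_jU_J)\le\nu\}\Big\|.$$
Given $J$ and the positions indexed by $J$, these summands are independent and act in dimension at most $N^2$. Also, (F4) gives $\mathbb E\|U_J\|^2=\mathbb E\|\sum_{i\in J}P_i\|\le2\ell$. A second use of (F4) gives
$$\mathbb E\|\Delta_{I_w}\|^2\le16\,(8pAs\ell/D+2\nu\ell)\le\Lambda^{-6}.$$
So, except with probability $4\Lambda^{-6}$, we have $\|\Delta_I\|\le1/2$.

For fixed $z$, put $Z_i=\|P_iv_z\|^2\,\mathbf 1\{\|P_iv_z\|^2\le\ell^{-3}\}$. These variables are independent, and $\sum_i\mathbb EZ_i\le2pAs/D$. Hence $\mathbb E\exp(\ell^3\sum_iZ_i)\le e$. Except with probability $O(N^{-2})$,
$$\sum_iZ_i\le3\ell^{-2}\quad\text{for every }z. \tag{8}$$
Fix positions with both properties. The set $I(z)=\{i\in I:\|P_iv_z\|^2>\ell^{-3}\}$ has at most $\ell^3\|U_I\|^2\le2\ell^3$ elements.

**Step 2: signs.** Put
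$$\mathbf e=(v_i)_{i\in I},\qquad\mathbf a=(\mathrm{Id}+\Delta_I)^{-1}\mathbf e,\qquad u=U_I\mathbf a.$$
Then $P_iu=v_i$ for $i\in I$, and $\|u\|^2\le2s$. By (F5), any linear map $F$ determined by the positions satisfies $\|F\mathbf e\|\le3\sqrt\ell\,\|F\|_{\rm HS}$, except with probability $2N^{-4}$. Therefore, except with probability $O(N^{-3})$, for all $i\in I$ and all $z$,
$$\|u\|_\infty\le5\sqrt\ell,\quad Q_i(u-v_i)\le\Lambda^{-6},\quad\|\mathbf a_i-v_i\|\le\Lambda^{-3},\quad\Big|\sum_{j\in I\setminus I(z)}\langle\mathbf a_j,v_z\rangle\Big|\le\frac{11}{\sqrt\ell}. \tag{9}$$
The four maps and their Hilbert–Schmidt norms are as follows.

- Point evaluation composed with $U_I(\mathrm{Id}+\Delta_I)^{-1}$ has norm at most $\sqrt2$.
- The map $Q_i^{1/2}(\mathrm{Id}-P_i)U_I(\mathrm{Id}+\Delta_I)^{-1}$ has norm at most $2(2p\Lambda^{-7})^{1/2}$, by (7).
- The $i$-th block row of $\Delta_I(\mathrm{Id}+\Delta_I)^{-1}$ has norm at most $2\sqrt\nu$, by (7).
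- The last functional has norm at most $2\sqrt3/\ell$, by (8).

The total exceptional probability is below $\Lambda^{-3}$. We now fix a pattern outside the exceptional event.

**Step 3: the certificate.** Let $\Phi=Tu$. Suppose that $r=\langle v_i,v_z\rangle\ge1/8$ for some $i\in I$. We have $\Phi(z)-r=\langle u-v_i,v_z\rangle$, with $u-v_i\perp W_i$ and $\|u-v_i\|_p\le6\sqrt{A\ell}$. Lemma 2(i,ii) and (9) give
$$|\Phi(z)-r|\le Cp^3\big(4^p\Lambda^{-3}+e^{-p/1024}\sqrt{A\ell}\big)(1-r)\le\tfrac12(1-r). \tag{10}$$
Suppose instead that $|\langle v_i,v_z\rangle|<1/8$ for all $i\in I$. Apply Lemma 2(iii) to $I(z)$, using (7). Together with the last two bounds in (9), this gives
$$|\Phi(z)|\le3/16+o(1)\le1/4. \tag{11}$$
Put $\Gamma(z)=1-\max_{i\in I}|\langle v_i,v_z\rangle|$. Since $\Phi(z+\omega)=-\Phi(z)$, we conclude that
$$\Phi(z_i)=1\ \ (i\in I),\qquad|\Phi(z)|\le1-\Gamma(z)/2\ \ (z\in\tilde G). \tag{12}$$

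**Step 4: part (a).** Write $\phi_w=g_0+g_1$, where $g_0$ is the projection onto $\sum_{i\in I}W_i$. Then $\mathbb E\|g_0\|^2\le2pAs$. By Lemma 2(i), the Gaussian variable $Tg_1(z)$ has standard deviation at most $4p^3\Gamma(z)$. Hence
$$\tau=\max_{\Gamma(z)>0}\frac{2|Tg_1(z)|}{\Gamma(z)}$$
satisfies $\mathbb E\tau^2\le Cp^6\ell$. By (12), $Tg_1+\tau\Phi\in\mathcal N_I$. Thus $c_w(A^{-1/2}T\phi_w)\le\|\tau u-g_0\|$, whose second moment is at most $\Lambda s$.

**Step 5: part (b).** The function $\mathsf d(z)=\|v_z-v\|$ is symmetric and subadditive. Let $H_j$ be the subgroup generated by $\{z:\mathsf d(z)\le N^{-3j}\}$. These subgroups decrease, so $H_j=H_{j+1}$ for some $1\le j\le\log_2(2N)+1$. Put
$$H=H_j,\qquad b=N^{-3j}\ge e^{-5\ell^2},\qquad a=2b/N^2.$$
Off $H$ we have $\mathsf d>b$. On $H$ we have $\mathsf d\le a$, since every element is a sum of at most $2N$ generators of $H_{j+1}$.

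Let $\Pi$ denote averaging over translations by $H$. Then $\|\Pi v-v\|\le a$, so
$$\sum_{\xi\in H^\perp\cap\operatorname{supp}w}|v_\xi|^2/w(\xi)=\|\Pi v\|^2\ge1/2.$$
Each term is at most $A/D$. This proves the bound on $|H^\perp\cap\operatorname{supp}w|$.

The family $(\Pi v_i)_{i\in I}$ has least singular value at least $2^{-1/2}-a\sqrt s\ge1/2$. In particular it is linearly independent, so the $2|I|$ cosets in the definition of absorption are distinct.

By (10), $|\Phi-1|\le a^2$ on $S+H$. Off $S+H$, every $\langle v_i,v_z\rangle$ is below $1-b^2/2$. Apply (10) at $z$ or at $z+\omega$, or else (11), to obtain $\Phi(z)\le1-b^2/4$. Both bounds also hold for $\Pi\Phi=T\Pi u$.

Let $\psi$ be $H$-invariant with $\|\psi\|_\infty\le1$, and now put $\tau=N/b^2$, so that $\tau a^2\le1$. Choose $\bar u\in\operatorname{span}(\Pi v_i)$ with
$$T\bar u(z_i)=\psi(z_i)+\tau(\Pi\Phi(z_i)-1)\quad(i\in I),\qquad\|\bar u\|\le4\sqrt s.$$
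The function $\psi+\tau\Pi\Phi-T\bar u$ equals $\tau$ on $S+H$. Elsewhere it is at most $1+\tau-N/4+4\sqrt s\le\tau$. So it lies in $\mathcal N_I$, and
$$c_w(\psi)\le\sqrt A\,(\tau\sqrt{2s}+4\sqrt s)\le e^{11\ell^2}.\qquad∎$$

#### Arbitrary Spectra

Now let $w=1/(N|\hat k|^2)$ where $\hat k\ne0$, and $w=0$ elsewhere. Then
$$d_I\le n_0+\mathbb E_\phi\,c_w(\phi_w)^2. \tag{13}$$

**Step 1: a list of subgroups.** Put $B=D/\Lambda^2$ and $\operatorname{wt}(H)=[\tilde G:H]/B$. For a family $\mathcal F$ of subgroups, let $H_{\mathcal F}$ be its intersection. Call $\mathcal F$ *mergeable* if
$$|\mathcal F|\ge2\quad\text{and}\quad\operatorname{wt}(H_{\mathcal F})\le\prod_{H\in\mathcal F}\operatorname{wt}(H).$$

Start with an empty list. A frequency in $\operatorname{supp}w$ is *free* if it lies in no earlier block and in no $H^\perp$ with $H$ on the list. While at least $D$ frequencies are free, perform round $t=1,2,\dots$ as follows.

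1. Form a conjugation-invariant block $\Omega_t$ from the $D$ or $D+1$ free frequencies of largest weight. Put $\theta_t=\min_{\Omega_t}w$.
2. Apply Proposition 1 to $\theta_t\mathbf 1_{\Omega_t}\le w$, and add its subgroup to the list.
3. While the list has a mergeable subfamily, replace an inclusion-minimal one by its intersection.

This procedure is deterministic. The set of free frequencies shrinks, so $\theta_t$ is nonincreasing.

Every listed subgroup has weight at least $\Lambda^2/(2A)\ge\Lambda$. At the end of a round the whole list is not mergeable, and no weight exceeds $2N$. The list therefore has at most $R=\sqrt\ell/\log\ell$ members.

Every merge in a round involves the new subgroup or its current replacement. The final replacement is strictly contained in each old subgroup that was removed, because its annihilator contains a frequency of $\Omega_t$. Consider the numbers $\lfloor\log_2[\tilde G:H]\rfloor$ over the list, sorted decreasingly and padded with zeros. This sequence strictly increases in lexicographic order from round to round. Hence there are at most $(2\ell)^R\le e^{2\sqrt\ell}$ rounds, and at most as many merges.

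**Step 2: splitting the spectrum.** Call a frequency *exceptional* if it belongs to a block or is still free at the end. There are $\Lambda^{o(1)}D$ of these.

Every other frequency $\xi\in\operatorname{supp}w$ stops being free in some round $t$. Then $w(\xi)\le\theta_t$, and $\xi\in H^\perp$ for some $H$ listed at the end of that round. Call $\xi$ *light* if $w(\xi)\le e^{-30\ell^2}\theta_t$, and *heavy* otherwise.

The heavy frequencies occupy at most $50\ell^2e^{2\sqrt\ell}$ dyadic classes $\{\lambda/2<w\le\lambda\}$. In each class, start with the restriction of $w$ to its heavy frequencies. While the current spectrum has mass at least $D\lambda$, apply Proposition 1 to it and subtract the resulting piece. Each subtraction removes at least a fraction $1/A$ of the mass, so there are at most $A\ell+1$ pieces. The remainder $w_*$ satisfies $\mathbb E\|\phi_{w_*}\|_w^2\le2D$.

Proposition 1 has been applied $\Lambda^{o(1)}$ times in total.

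**Step 3: the set $I$.** A *conflict* for a merged family $\mathcal F$ consists of a partition $\mathcal F_1,\dots,\mathcal F_q$ with $q\ge2$, and distinct indices $i_1,\dots,i_q$, such that
$$\bigcap_{a=1}^q(z_{i_a}+H_{\mathcal F_a})\ne\emptyset$$
for some choice of the signs. This depends only on the positions.

For uniform signs, the intersection is nonempty with probability $[\tilde G:H_{\mathcal F}]/\prod_a[\tilde G:H_{\mathcal F_a}]$. Minimality of $\mathcal F$ gives
$$\prod_a\operatorname{wt}(H_{\mathcal F_a})\ge\prod_{H\in\mathcal F}\operatorname{wt}(H)\ge\operatorname{wt}(H_{\mathcal F}),$$
so this probability is at most $B^{1-q}$. A given index therefore occurs in a conflict for $\mathcal F$ with probability at most
$$\sum_{q\ge2}s^{q-1}q^{R+1}2^qB^{1-q}\le\sum_{q\ge2}(2^{R+3}s/B)^{q-1}\le\Lambda^3s/D.$$

Let $I$ consist of the indices that occur in no conflict and belong to every set supplied by Proposition 1. It is determined by the positions, and $\mathbb P(i\notin I)\le\Lambda^9s/D$. With probability at least $1-\Lambda^{-2}$, the conclusions of all applications of the proposition hold for this $I$. Assume this event from now on.

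For each merged family we have
$$\bigcap_{H\in\mathcal F}(S+H)=S+H_{\mathcal F}. \tag{14}$$
Indeed, for $z$ in the left side, choose $i(H)\in I$ with $z\in z_{i(H)}+H$. If $i(H)$ were not constant, its level sets would give a conflict.

**Step 4: merging preserves absorption.** Suppose that all members of a merged family $\mathcal F$ are $\alpha$-absorbing. Let $\psi$ be $H_{\mathcal F}$-invariant with $\|\psi\|_\infty\le1$.

For $H\in\mathcal F$, let $e_H$ equal $1$ on $S+H$, $-1$ on $S+\omega+H$, and $0$ elsewhere. Fix one $H'\in\mathcal F$. Let $\psi'$ equal $\psi(z_i)$ on $z_i+H'$ and $-\psi(z_i)$ on $z_i+\omega+H'$ for $i\in I$, and $0$ elsewhere. By (14), the function
$$\psi-\psi'+2\sum_{H\in\mathcal F}e_H$$
equals $2|\mathcal F|$ on $S+H_{\mathcal F}$ and is at most $2+2(|\mathcal F|-1)$ elsewhere. It lies in $\mathcal N_I$. Hence
$$c_w(\psi)\le c_w(\psi')+\sum_Hc_w(-2e_H)\le(2|\mathcal F|+1)\alpha\le\ell\alpha.$$
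Distinctness of the cosets passes to $H_{\mathcal F}$, so $H_{\mathcal F}$ is $\ell\alpha$-absorbing.

Either $H_{\mathcal F}$ is itself a member of $\mathcal F$, or its index is at least twice that of each member. By induction, every $H$ listed during round $t$ is absorbing with constant
$$e^{11\ell^2}\ell^{\log_2[\tilde G:H]}\theta_t^{-1/2}\le e^{12\ell^2}\theta_t^{-1/2}. \tag{15}$$

**Step 5: total cost.** Decompose $\phi_w$ according to Step 2. We bound the root-mean-square cost of each part.

- The light part is a sum of at most $N$ modes $\operatorname{Re}\xi$ or $\operatorname{Im}\xi$, with Gaussian coefficients of variance at most $2w(\xi)$. By (15), it costs at most $\sqrt2Ne^{-3\ell^2}\le1$.
- The exceptional part and the remainders cost $\Lambda^{o(1)}\sqrt D$, because $c_w\le\|\cdot\|_w$.
- The pieces cost $\Lambda^{o(1)}\sqrt{\Lambda s}$, by Proposition 1(a).

Subadditivity and Minkowski's inequality give $\mathbb E_\phi c_w(\phi_w)^2\le\Lambda^2D\le m/\Lambda$. By (13), $d_I\le m/25$. Lemma 1 shows that $X$ recovers $I$, except with probability $\Lambda^{-2}+e^{-m/50}\le e^{-\sqrt\ell}$.

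Finally, we return to sampling without replacement. Process the independent positions in order. Whenever a position is already occupied, replace it by a uniform unoccupied position and remove its index from $I$. The new positions have the required law, and shrinking $I$ preserves recovery. Each index is replaced with probability at most $s/N\le s/m$. Thus $\mathbb P(i\notin I)\le\Lambda^9s/D+s/m\le Ls/m$. A union bound over $i$ gives the last assertion of the theorem. ∎

### Proof of Theorem 3

All four parts use one lemma. Write $\mathcal R'(\beta;h)$ for the directional derivative of a seminorm $\mathcal R$. In each application, the bound on this derivative holds for all signals with the given support and signs.

**Lemma 3.** *Let a vector $h\ne0$ and a subspace $V$ be independent of $X$. Suppose that $\mathcal R'(\beta;h)\le-a\|h\|_2$, that $\dim V\ge100m$, and that $\mathcal R(u)\le b\|u\|_2$ on $V$, where $b<a$. With probability at least $1-2e^{-8}$, no such $\beta$ minimizes $\mathcal R$ subject to its own measurements.*

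*Proof.* By (F6) with $t=4$, the restriction of $X$ to $V$ has least singular value at least $5\sqrt m$. Gaussian concentration gives $\|Xh\|_2\le5\sqrt m\|h\|_2$. So some $u\in V$ satisfies $Xu=-Xh$ and $\|u\|_2\le\|h\|_2$. Then $h+u\in\ker X$ and $\mathcal R'(\beta;h+u)\le(b-a)\|h\|_2<0$. ∎

**(a)** Put $J=\lceil100s\min\{\kappa,c_1s\}\rceil$, where $c_1$ is a small constant and $s\ge1/c_1$. Let $\Pi$ average over the subgroup of order $q$ in $\mathbb Z_N$, and take
$$\mathcal C=\Pi+\kappa\sqrt q\,(\mathrm{Id}-\Pi).$$
This is a convolution with $\kappa_0^2=\kappa^2+1-1/q$.

Two given positions share a coset with probability at most $1/J$. By Markov's inequality, with probability at least $0.99$, at least $s/5$ cosets contain exactly one of the first $\lfloor s/2\rfloor$ positions. Until $s/10$ of these cosets have been hit again, each later position hits a new one with conditional probability at least $s/(20J)$. Each resulting pair has opposite signs independently with probability $1/2$. For small $c_1$, binomial comparison and Chebyshev's inequality give $n\ge s^2/(200J)$ disjoint opposite-sign pairs, with probability at least $0.95$.

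Let $\theta=-\sum\epsilon_i\delta_{x_i}$, summed over these pairs. Then $\Pi\theta=0$. The vector $h=\theta/(\kappa\sqrt q)$ has $\mathcal R'(\beta;h)=-2n$, so we can take $a=\kappa\sqrt{2nq}$. Let $V$ consist of the functions that are constant on cosets and supported on $100m$ fixed cosets. Then $b=10\sqrt{mq}$. Lemma 3 applies when $100m\le J$ and $100m<2n\kappa^2$. Both hold for $m\le cs\min\{\kappa,s\}$.

**(b)** Put $\varrho=\lceil200N/s^2\rceil$. For independent positions, consider the events that a given pair has opposite signs and distance at most $\varrho$. These events are pairwise independent, and their expected number is at least $50$. Sampling without replacement changes probabilities by at most $s^2/(2N)\le0.005$. So such a pair $i,j$ exists with probability at least $0.97$.

Let $\theta=-\epsilon_i\delta_{x_i}-\epsilon_j\delta_{x_j}$ and $t=2^{r+1}\varrho$. Let $\pi$ be the uniform probability on $\{0,\dots,t-1\}$. Then $\|\theta\star\pi\|_1\le2^{-r}$. Also $\delta_0-\pi=[1,-1]\star f$, where $f(x)=1-(x+1)/t$ on $\{0,\dots,t-1\}$ and $f=0$ elsewhere. For $h=\theta\star f^{\star r}$,
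$$\|k\star h-\theta\|_1\le1,\qquad\mathcal R'(\beta;h)\le-1,\qquad\|h\|_2\le2t^{r-1/2}.$$
Let $V$ be the trigonometric polynomials of degree at most $50m$. We can take $b=\sqrt N\,(Cm/N)^r$. Since $t\le C_rN/s^2$, Lemma 3 applies for $m\le c_rs^{2-1/r}$.

**(c)** Give half of the coordinates weight $\kappa$ and the other half weight $1$. With probability at least $0.95$, the first half contains $n\ge s/4$ positions. Let $h=-\sum\epsilon_i\delta_{x_i}$ over these positions, so $a=\kappa\sqrt n$. Let $V$ be spanned by $100m$ coordinates of weight $1$, so $b=10\sqrt m$. Lemma 3 applies for $m\le c\min\{\kappa^2s,N\}$.

**(d)** Let $\nabla\beta$ have an isolated nonzero entry of sign $\epsilon$ at $x$. Take the signed coordinate vector $h$ with $\nabla h=\epsilon(\delta_{x+1}-\delta_x)$. The directional derivatives of the two penalties are $0$ and $-2$, so $a=2$. On the space $V$ of part (b), we can take $b=Cm/\sqrt N$. Lemma 3 applies for $m\le c\sqrt N$. ∎
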